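# A Short Proof of the Rates for Highly-Smooth Zero-th Order Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function that is seen only through noisy values is easier to minimize when its derivatives of high order are bounded. Bach and Perchet (2016) quantified this gain for convex and strongly-convex losses, with and without constraints, in stochastic and in online optimization. We derive all their rates from one regret inequality, whose proof takes about a page. Binomial coefficients replace the Legendre kernel, so that the smoothing error is a single finite difference. A slight pull towards the starting point removes the need to bound the iterates. The bounds are anytime, have no logarithmic factor, and depend polynomially on the order of smoothness.

## 1. Introduction

Estimating a gradient from noisy function values involves a trade-off: distant queries create bias, and close ones amplify the noise. Bach and Perchet (2016), henceforth BP, showed how smoothness of order $\beta$ improves this trade-off. Their main result is the family of rates in Figure 1, which they establish case by case. We give one proof for all cases.

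Let $K\subset\mathbb R^d$ be closed and convex. Let $f_1,f_2,\dots:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex, where $\mu=0$ means convex. At round $n$, the algorithm holds $x_{n-1}\in K$ and queries $f_n$ at random points of $\mathbb R^d$, drawn after $f_n$ is fixed. Given the past and this draw, the noise in each answer has mean zero and variance at most $\sigma^2$. We fix a comparator $x\in K$ and put $D=\|x_0-x\|$. There are two criteria.

- *Online optimization.* We bound the regret
$$\mathrm{Reg}_N=\frac1N\sum_{n=1}^N\mathbb E\big[f_n(x_{n-1})-f_n(x)\big].$$
- *Stochastic optimization.* Here $f_n=f$, and $x=x_*$ minimizes $f$ on $K$. By convexity, the average of $x_0,\dots,x_{N-1}$ has expected error at most $\mathrm{Reg}_N$.

There are also two kinds of domain.

- *Constrained.* The set $K$ has diameter at most $R$, and each round has one query. The constant $C$ bounds all $|f_n|$ on the neighborhood of $K$ in which queries are made.
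- *Unconstrained.* We have $K=\mathbb R^d$, and each round has two queries, each with its own noise. We assume
$$\|f_n'(z)\|\le G+H\|z-x\|\qquad\text{for all }n\text{ and }z.\tag{1}$$

Condition (1) contains both unconstrained hypotheses of BP. For their stochastic problem with $M_2^2$-Lipschitz gradient, take $(G,H)=(0,M_2^2)$. For their online problem with $M_1$-Lipschitz losses, take $(G,H)=(M_1,0)$.

| Losses | Rate | Statement |
|---|---|---|
| Convex, $\beta=2$ | $(d^2/N)^{1/3}$ | Proposition 5 |
| Convex, $\beta>2$ | $(d^2/N)^{\frac{\beta-1}{2\beta}}$ | Proposition 3 |
| Strongly convex, $\beta=2$ | $\big(d^2/(\mu N)\big)^{1/2}$ | Proposition 5 |
| Strongly convex, $\beta>2$ | $\big(d^2/(\mu N)\big)^{\frac{\beta-1}{\beta+1}}$ | Proposition 4 |
| Strongly convex, asymptotic | $\mu^{-2}(d^2/N)^{\frac{\beta-1}{\beta}}$ | Propositions 4 and 6 |

*Figure 1. The rates of BP. All hold for both kinds of domain. The first four hold for both criteria, and BP state the last for stochastic optimization.*

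### 1.1 Smoothness assumption

Fix an integer $\beta\ge2$ and a constant $M>0$, and put $\ell=\beta-1$. Let $f^{(\ell)}(z)h^\ell$ be the $\ell$-th derivative of $t\mapsto f(z+th)$ at $0$. We call $f$ *$\beta$-smooth* if it is $\ell$ times differentiable and, for every $h\in\mathbb R^d$,
$$z\mapsto f^{(\ell)}(z)h^\ell\quad\text{is }M^\beta\|h\|^\ell\text{-Lipschitz}.\tag{2}$$
This is the definition of BP, with $M=M_\beta$. Every $f_n$ is assumed to satisfy it.

### 1.2 Related work

The use of high-order smoothness goes back to Fabian (1967) and Polyak and Tsybakov (1990). BP combine the Legendre kernels of the latter with spherical smoothing (Nemirovski and Yudin, 1983; Flaxman et al., 2005). Their proof needs moment estimates for Legendre polynomials, a norm inequality for symmetric tensors, and a recursion lemma that bounds the iterates. The last row of Figure 1 needs a further argument about the smoothed function. We use none of these.

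Akhavan et al. (2020) and Novitskii and Gasnikov (2022) absorb the bias into strong convexity, as we do. They assume only a bound on the Taylor remainder and obtain larger powers of $d$ for $\beta>2$. Akhavan et al. (2024) obtain the rate $\mu^{-1}(d^2/N)^{(\beta-1)/\beta}$ using Legendre kernels, multilinear operator norms and a Poincaré inequality.

The closest estimators to ours are those of Zhang et al. (2026) and Loginov et al. (2026), who cancel Taylor terms across finitely many radii; see also Pachal et al. (2022). These two 2026 papers treat stochastic optimization, and their main theorems leave the dependence on $\beta$ unspecified. They also handle non-integer $\beta$ and prove lower bounds, which we do not attempt.

Our ingredients have precedents. Binomial combinations of ball averages come from approximation theory (Dai and Ditzian, 2004). Decreasing regularization appears in Bartlett et al. (2007), and mixing with the initial point in Fang et al. (2020). Jacobsen and Cutkosky (2023) handle condition (1) by a quadratic regularizer when gradients are observed. Hu et al. (2016) unify zero-th order analyses through bias and variance. Our contribution is to notice that the binomial combination turns (2) directly into the bias bound, and to give a tuning under which all of Figure 1 is one telescoping sum.

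**Comparison of statements.** We prove every rate under the hypotheses of BP, but some of their displayed formulas need correction.

- The last row of their Figure 1 prints the exponent $\beta/(\beta+1)$, which contradicts the lower bound of Polyak and Tsybakov (1990). We use the exponent of their Proposition 8.
- Several constrained bounds print $C$ where the proofs give $C^2$. The proof of their Proposition 6 drops a factor $R$ in its last line.
- Some unconstrained bounds omit $D$ or $M_1$. Akhavan et al. (2020) note one such omission.
- Their unconstrained online strongly-convex case assumes losses that are both Lipschitz and strongly convex on $\mathbb R^d$, and no such function exists. Condition (1) gives a non-empty version.

Our algorithm differs slightly from theirs. Appendix D shows that the proof also applies to their kernel in every case, and to plain gradient steps in every case except the unconstrained online one.

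## 2. Smoothing Lemma

**Choice of the kernel.** Let $m=\lfloor\ell/2\rfloor$ and $J=\{-m,\dots,\ell-m\}\setminus\{0\}$, a set of $\ell$ integers. For $j\in J$, put
$$c_j=(-1)^{j+1}\binom{\ell}{m+j}\Big/\binom{\ell}{m},\qquad k(j)=\frac{\ell c_j}{j}.$$
Let $r$, $u$, $v$ be independent and uniform on $J$, on the unit sphere and on the unit ball, respectively.

**Bounds.** The middle binomial coefficient is the largest, so $|c_j|\le1$. Since $\sum_{j\ne0}j^{-2}<4$,
$$|r|\le\beta/2,\qquad \mathbb E\,k(r)^2\le4\beta,\qquad \mathbb E\,r^2k(r)^2\le\beta^2.\tag{3}$$

The following lemma is proved in Appendix A.

**Lemma 1.** *Let $f$ be $\beta$-smooth and $\mu$-strongly convex. For $\delta>0$, define $\hat f_\delta(z)=\sum_{j\in J}c_j\,\mathbb E f(z+j\delta v)$. Then, for all $z$:*

*(a) $\hat f_\delta'(z)=\frac d\delta\,\mathbb E\big[f(z+\delta ru)\,k(r)\,u\big]$.*

*(b) $\|\hat f_\delta'(z)-f'(z)\|\le M^\beta\delta^{\beta-1}$.*

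*(c) If $\beta=2$, then $\hat f_\delta$ is $\mu$-strongly convex and $f\le\hat f_\delta\le f+M^2\delta^2/2$.*

## 3. Constrained and Unconstrained Optimization

At round $n$, draw a fresh copy $(r_n,u_n)$ of $(r,u)$ and put $h_n=\delta_nr_nu_n$. The queries give
$$Y_n=\begin{cases}f_n(x_{n-1}+h_n)+\varepsilon_n&\text{(constrained)},\\[2pt] \tfrac12\big[f_n(x_{n-1}+h_n)-f_n(x_{n-1}-h_n)\big]+\varepsilon_n&\text{(unconstrained)}.\end{cases}$$
In both cases $\varepsilon_n$ is conditionally centered, with variance at most $\sigma^2$. The update is
$$g_n=\frac d{\delta_n}Y_n\,k(r_n)\,u_n,\qquad x_n=\Pi_K\Big(\frac{a_nx_{n-1}-g_n+\lambda_nx_0}{a_n+\lambda_n}\Big),\tag{4}$$
where $\Pi_K$ is the Euclidean projection. This is a gradient step of size $1/a_n$, averaged with $x_0$.

**Parameters.** Put $\tau_n=\beta d^2/n$ and $b_n=4M\tau_n^{\frac{\beta-1}{2\beta}}$. With the convention $1/0=\infty$, choose one of two target rates:
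$$\eta_n=\min\big\{Rb_n,\ b_n^2/\mu\big\}\qquad\text{for any }\beta\ge2,\tag{A}$$
$$\eta_n=\min\big\{(4M^2R^2\tau_n)^{1/3},\ (4M^2\tau_n/\mu)^{1/2}\big\}\qquad\text{for }\beta=2.\tag{B}$$
The target rate determines the other parameters:
$$\nu_n=\max\Big\{\mu,\frac{\eta_n}{R^2}\Big\},\qquad a_n=\frac{n\nu_n}2,\qquad\lambda_n=\nu_n-\mu,\qquad\delta_n^2=\frac{4\tau_n}{\eta_n\nu_n}.\tag{5}$$
Under (A), $\eta_n\nu_n=b_n^2$, so $\delta_n=\tau_n^{1/(2\beta)}/(2M)$. Under (B), $\eta_n^2\nu_n=4M^2\tau_n$, so $\delta_n=\sqrt{\eta_n}/M$. The sequences $\eta_n,\nu_n,\lambda_n,\delta_n$ are non-increasing, and all queries lie within $\beta\delta_1/2$ of $K$.

In the constrained case, set $n_0=0$. In the unconstrained case, the algorithm stays at $x_0$ during the first $n_0=\beta d^2$ rounds. For $n\ge n_0$ we then have $\delta_n\le\bar\delta$, where $\bar\delta=1/(2M)$ under (A) and $\bar\delta=(2R/M^2)^{1/3}$ under (B). In this case $R>0$ is a free parameter, taken small enough that
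$$4\beta\bar\delta^2H^2R^2\le1.\tag{6}$$
The algorithm does not use $N$, $\sigma$, $C$, $G$ or $D$.

**Theorem 2.** *With either target rate, for every $N\ge1$,*
$$\mathrm{Reg}_N+\frac\mu4\,\mathbb E\|x_N-x\|^2\ \le\ \frac1N\sum_{n=1}^N\eta_n\Big(\frac12+\frac{D^2}{R^2}+s_n^2\Big)+W_N.$$
*In the constrained case, $s_n^2=\sigma^2+C^2$ and $W_N=0$. In the unconstrained case, $s_n=0$ for $n\le n_0$, and*
$$s_n^2=\sigma^2+\frac{\beta\delta_n^2}2\Big(G+\frac{\beta H\delta_n}2\Big)^2\ \text{ for }n>n_0,\qquad W_N=\min\{1,\tau_N\}\,(G+HD)D.$$

The proof is in Appendix B. To read off the rates, we bound the bracket by a constant $S$.

- **Constrained case.** We take $S=\frac32+\sigma^2+C^2$.
- **Unconstrained case.** We take $S=\frac12+D^2/R^2+\bar s^2$, where $\bar s$ is $s_n$ with $\bar\delta$ in place of $\delta_n$. It does not depend on $d$, $N$ or $\mu$.
- **The term $W_N$ never changes a rate.** We have $\min\{1,\tau_N\}\le\tau_N^p$ for every $p\in[0,1]$. Moreover (1) forces $\mu\le H$, so $\tau_N\le\beta H\,d^2/(\mu N)$.

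The propositions below are derived in Appendix C. Each holds for both kinds of domain.

### 3.1 Convex Mappings

**Proposition 3 (Convex).** *With (A), for all $\mu\ge0$ and $N\ge1$,*
$$\mathrm{Reg}_N\le8SRM\Big(\frac{\beta d^2}N\Big)^{\frac{\beta-1}{2\beta}}+W_N.$$

- **Constants.** In the constrained case $8S\le12(1+\sigma^2+C^2)$, where BP have the factor $25$.
- **Infinitely differentiable losses.** For $\beta=\max\{2,\lceil\log N\rceil\}$, the power above is at most $\sqrt{e\beta d^2/N}$. Suppose that $M$ can be taken proportional to $\beta$, as BP observe for logistic regression. For $N\ge d^2$, the query radius and $S$ then stay bounded, and the rate is $d(\log N)^{3/2}/\sqrt N$.

### 3.2 Strongly-Convex Mappings

**Proposition 4 (Strongly convex).** *With (A), for all $\mu>0$ and $N\ge1$, the quantity $\mathrm{Reg}_N+\frac\mu4\mathbb E\|x_N-x\|^2$ is at most*
$$8\beta^2S\,\min\bigg\{(RM^\beta)^{\frac2{\beta+1}}\Big(\frac{d^2}{\mu N}\Big)^{\frac{\beta-1}{\beta+1}},\ \ \frac{2M^2}\mu\Big(\frac{d^2}N\Big)^{\frac{\beta-1}\beta}\bigg\}+W_N.$$

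In stochastic optimization $\mathrm{Reg}_N\ge0$. The second term therefore gives the last row of Figure 1 for $\mathbb E\|x_N-x_*\|^2$ at every $N$. For the error of the averaged iterate, it gives the same rate with $1/\mu$ in place of $1/\mu^2$.

## 4. Refined Upper Bounds

For $\beta=2$ the smoothed function is convex, which permits the faster target rate (B).

**Proposition 5 (The case $\beta=2$).** *With (B), for all $\mu\ge0$ and $N\ge1$,*
$$\mathrm{Reg}_N\le S\,\min\bigg\{3\Big(\frac{M^2R^2d^2}N\Big)^{1/3},\ \ 6\Big(\frac{M^2d^2}{\mu N}\Big)^{1/2}\bigg\}+W_N.$$

For the last iterate and large $N$, both $D$ and one factor $\beta$ can be removed from Proposition 4.

**Proposition 6 (Asymptotics).** *Consider stochastic optimization with $\mu>0$ and (A). Let $s^2=\sigma^2+C^2$ in the constrained case and $s^2=\sigma^2$ in the unconstrained case. As $N\to\infty$,*
$$\mathbb E\|x_N-x_*\|^2\le\big(32+o(1)\big)(1+2s^2)\,\frac{M^2}{\mu^2}\Big(\frac{\beta d^2}N\Big)^{\frac{\beta-1}\beta}.$$

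## 5. Conclusion

The rates of BP rest on two facts. First, a finite difference of order $\beta-1$ of a $\beta$-smooth function is Lipschitz. Second, one quadratic term can absorb both the bias and the growth of the variance. The convex and asymptotic rates are the two entries of the minimum in (A), and the exponent $\frac{\beta-1}{\beta+1}$ comes from a geometric mean of the two. As in BP, the loss is not charged at the query point, so the bandit problem is not covered.

## References

- A. Akhavan, M. Pontil and A. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*, 2020.
- A. Akhavan, E. Chzhen, M. Pontil and A. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *JMLR*, 25(370), 2024.
- F. Bach and V. Perchet. Highly-smooth zero-th order online optimization. *COLT*, 2016. arXiv:1605.08165.
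- P. Bartlett, E. Hazan and A. Rakhlin. Adaptive online gradient descent. *NIPS*, 2007.
- F. Dai and Z. Ditzian. Combinations of multivariate averages. *J. Approx. Theory*, 131, 2004.
- V. Fabian. Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.*, 38, 1967.
- H. Fang, N. Harvey, V. Portella and M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. *ICML*, 2020.
- A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
- X. Hu, Prashanth L.A., A. György and C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. arXiv:1609.07087, 2016.
- A. Jacobsen and A. Cutkosky. Unconstrained online learning with unbounded losses. *ICML*, 2023.
- T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.
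- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- V. Novitskii and A. Gasnikov. Improved exploitation of higher order smoothness in derivative-free optimization. *Optim. Lett.*, 16, 2022.
- S. Pachal, S. Bhatnagar and Prashanth L.A. Generalized simultaneous perturbation-based gradient search with reduced estimator bias. arXiv:2212.10477, 2022.
- B. Polyak and A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 26, 1990.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.

## Appendix A. Proof of Lemma 1

(a) The divergence theorem gives $\mathbb E\,\phi'(v)=d\,\mathbb E[\phi(u)u]$ for every $C^1$ function $\phi$. Apply it to $\phi(v)=f(z+j\delta v)$, multiply by $c_j/(j\delta)$, and sum over $j\in J$.

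(b) Applying the fundamental theorem of calculus $\ell$ times gives
$$\Delta_h^\ell f(z):=\sum_{i=0}^\ell(-1)^{\ell-i}\binom\ell i f(z+ih)=\int_{[0,1]^\ell}f^{(\ell)}\big(z+(t_1+\dots+t_\ell)h\big)h^\ell\,dt.$$
By (2), this is $M^\beta\|h\|^\ell$-Lipschitz in $z$. The definition of $c_j$, with $i=m+j$, says that
$$f(z)-\hat f_\delta(z)=(-1)^{\ell-m}\binom\ell m^{-1}\,\mathbb E\big[\Delta_{\delta v}^\ell f(z-m\delta v)\big].$$
So $f-\hat f_\delta$ is $M^\beta\delta^\ell$-Lipschitz, which bounds its gradient.

(c) Here $\hat f_\delta(z)=\mathbb Ef(z+\delta v)$ is an average of $\mu$-strongly convex functions. For the two inequalities, take expectations in $0\le f(z+\delta v)-f(z)-\delta\langle f'(z),v\rangle\le M^2\delta^2/2$. ∎

## Appendix B. Proof of Theorem 2

Fix $n>n_0$ and condition on the past and on $f_n$. Write $z=x_{n-1}$ and $t=\|z-x\|$. We drop the index $n$ from $f_n$, $g_n$, $Y_n$, $\varepsilon_n$, $r_n$, $s_n$ and the parameters.

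**Bias.** The noise is centered and $u$ is symmetric, so Lemma 1(a) gives $\mathbb Eg=\hat f_\delta'(z)$ for both kinds of domain. We claim that
$$2\langle\mathbb Eg,z-x\rangle\ge2\big(f(z)-f(x)\big)+\Big(\mu-\frac\nu4\Big)t^2-\eta.\tag{7}$$

Under (A), strong convexity gives $2\langle f'(z),z-x\rangle\ge2(f(z)-f(x))+\mu t^2$. By Lemma 1(b), replacing $f'(z)$ with $\hat f'_\delta(z)$ costs at most
$$2M^\beta\delta^{\beta-1}t\le bt=\sqrt{\eta\nu}\;t\le\eta+\nu t^2/4.$$
Under (B), apply strong convexity to $\hat f_\delta$ instead. By Lemma 1(c), replacing $2(\hat f_\delta(z)-\hat f_\delta(x))$ with $2(f(z)-f(x))$ costs at most $M^2\delta^2=\eta$.

**Variance.** We claim that
$$\mathbb E\|g\|^2\le\frac{4\beta d^2}{\delta^2}\Big(s^2+\frac{t^2}{8R^2}\Big)\le a\Big(2\eta s^2+\frac\nu4t^2\Big).\tag{8}$$
The second inequality holds because (5) gives $4\beta d^2/\delta^2=2a\eta$ and $\eta/R^2\le\nu$.

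For the first, note that $\|g\|^2=(d/\delta)^2k(r)^2Y^2$. In the constrained case, (3) gives $\mathbb E\,k(r)^2Y^2\le4\beta(\sigma^2+C^2)$. In the unconstrained case, (1) and the mean value theorem give $|Y-\varepsilon|\le|r|\delta\,(G+\beta H\delta/2+Ht)$. Hence, by (3),
$$\mathbb E\,k(r)^2Y^2\le4\beta\sigma^2+2\beta^2\delta^2\big[(G+\beta H\delta/2)^2+H^2t^2\big]=4\beta\Big(s^2+\frac{\beta\delta^2H^2}2t^2\Big),$$
and (6) finishes the claim.

**Descent.** The projection does not increase the distance to $x$, and the squared norm is convex. So (4) gives
$$(a+\lambda)\|x_n-x\|^2\le a\|z-g/a-x\|^2+\lambda D^2=at^2-2\langle g,z-x\rangle+\frac{\|g\|^2}a+\lambda D^2.\tag{9}$$
Put $e_n=\mathbb E\|x_n-x\|^2$ and $\rho_n=\mathbb E[f_n(x_{n-1})-f_n(x)]$, now with full expectations. They are finite by (8) and induction. Inserting (7) and (8) in (9) yields
$$2\rho_n+(a_n+\lambda_n)e_n\le\Big(a_n-\mu+\frac{\nu_n}2\Big)e_{n-1}+\lambda_nD^2+\eta_n(1+2s_n^2).\tag{10}$$

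In a waiting round $n\le n_0$, we have $e_n=e_{n-1}=D^2$. Strong convexity and (1) give $2\rho_n\le2(G+HD)D-\mu D^2$. Thus (10) holds there too, once $2(G+HD)D$ is added on the right.

**Summation.** Let $w_n=a_n+\lambda_n$ for $n\ge1$, and $w_0=\lambda_1$. Since $\nu_n$ and $\lambda_n$ are non-increasing,
$$a_n-\mu+\frac{\nu_n}2=\frac{(n-1)\nu_n}2+\lambda_n\le w_{n-1}.$$
So (10) telescopes:
$$2N\,\mathrm{Reg}_N+w_Ne_N\le\lambda_1D^2+\sum_{n=1}^N\big[\lambda_nD^2+\eta_n(1+2s_n^2)\big]+2NW_N.$$
Use $w_N\ge N\mu/2$, $\lambda_1\le\sum_{n\le N}\lambda_n$ and $\lambda_n\le\eta_n/R^2$, then divide by $2N$. ∎

## Appendix C. Proof of the Propositions

**Propositions 3, 4 and 5.** Suppose that $\eta_n\le cn^{-p}$ for all $n$, with $0\le p<1$. Then the bound of Theorem 2 is at most $ScN^{-p}/(1-p)+W_N$.

- The bound $\eta_n\le Rb_n$ has $p<1/2$ and gives Proposition 3.
- The bound $\eta_n\le b_n^2/\mu$ has $p=1-1/\beta$ and gives the second term of Proposition 4.
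- The geometric mean $\eta_n\le(Rb_n)^{\frac2{\beta+1}}(b_n^2/\mu)^{\frac{\beta-1}{\beta+1}}$ has $p=\frac{\beta-1}{\beta+1}$ and gives the first term. Its constant is $8\beta(\beta+1)(16\beta^2)^{-1/(\beta+1)}$, which is at most $8\beta^2$ because $(1+1/\beta)^{\beta+1}\le4$.
- The two entries of (B) have $p=1/3$ and $p=1/2$, and give Proposition 5. ∎

**Proposition 6.** For large $n$ we have $\nu_n=\mu$, $\lambda_n=0$ and $\eta_n=b_n^2/\mu$, so $n\eta_n$ increases. Since $x_*$ minimizes $f$ on $K$, we also have $2\rho_n\ge\mu e_{n-1}$. Multiplying (10) by $2(n-1)/\mu$ therefore gives
$$n(n-1)e_n\le(n-1)(n-2)e_{n-1}+\frac2\mu\,n\eta_n(1+2s_n^2).$$
Summing, $N(N-1)e_N\le O(1)+\frac2\mu N\eta_N\sum_{n\le N}(1+2s_n^2)$. As $s_n\to s$, we get $e_N\le(2+o(1))(1+2s^2)\,b_N^2/\mu^2$, which is the claim. ∎

## Appendix D. The Original Algorithms

Nothing above depends on this appendix.

**The kernel of BP.** Let $r$ be uniform on $[-1,1]$. Let $k$ be bounded, with $\mathbb E\,rk(r)=1$ and $\mathbb E\,r^ik(r)=0$ for odd $i\in[3,\beta]$. Put $h=\delta rv$ and $\hat f_\delta(z)=\mathbb E[rk(r)f(z+h)]$. Lemma 1(a) holds as before, and so does Lemma 1(c) for their choice $k(r)=3r$.

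In Taylor's formula, the terms of orders $1,\dots,\ell-1$ have mean zero. For odd orders this follows from the symmetry of $v$, and for even orders from the conditions on $k$. Hence
$$\hat f_\delta(z)-f(z)=\mathbb E\Big[rk(r)\int_0^1\frac{(1-t)^{\ell-1}}{(\ell-1)!}\,f^{(\ell)}(z+th)h^\ell\,dt\Big].$$
By (2), this is Lipschitz in $z$ with constant $M^\beta\delta^\ell\,\mathbb E|r^\beta k(r)|/\ell!$. That is exactly the gradient bound in Lemma 2 of BP.

To use this kernel in Theorem 2, enlarge $M$ until Lemma 1(b) holds. Then replace $\beta$ in (3), (6), $\tau_n$, $n_0$ and $s_n$ by an integer large enough for (3) to hold. The proof is unchanged.

**Plain steps, constrained case.** The update $x_n=\Pi_K(x_{n-1}-g_n/a_n)$ satisfies (9) with $R$ in place of $D$, because $\|x_n-x\|\le R$. All four propositions therefore hold for it with the same constants, under both criteria.

**Plain steps, unconstrained stochastic case.** Let the horizon $N\ge n_0$ be known. Let $q$ be the largest $n\in[n_0,N]$ with $\lambda_n>0$, or $q=n_0$ if there is none. Take plain gradient steps from round 1, using at round $n$ the step size and radius of index $\max\{n,q\}$.

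For $n\le q$, put $U_n=2\sum_{i\le n}\rho_i+a_qe_n$. Every $\rho_i$ is non-negative, so (7), (8) and (9) with $\lambda=0$ give
$$U_n\le(1+1/q)\,U_{n-1}+\eta_q(1+2\bar s^2).$$
Hence $U_q\le3\big[a_qD^2+q\eta_q(1+2\bar s^2)\big]$. Moreover $a_q\le q\eta_q/(2R^2)+n_0H/2$ and $q\eta_q\le\sum_{n\le q}\eta_n$. For $n>q$ we have $\lambda_n=0$, and (10) telescopes as before. Propositions 3 to 5 follow with an extra factor $3$. Proposition 6 is unchanged, since $q$ is eventually constant when $\mu>0$.

This last argument, like the bound on the iterates in BP, uses $\rho_n\ge0$. That can fail online, which is why we keep the pull towards $x_0$ in the unconstrained online case.
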